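\documentclass[technote]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\begin{document}
\title{One More Component, One More Logarithm: How Far an Entropy Inequality for Data Augmentation Extends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the data augmentation algorithm, Yu (2008) bounded the relative entropy between two iterates by the drop in relative entropy to the target. For the cyclic Gibbs sampler with $k\geq 3$ components this bound fails, whatever constant is inserted. We determine all $f$-divergences that are bounded by a constant times the drop, uniformly over positive targets, starts of finite relative entropy, and times from the first update on. The largest has a $(k-1)$-fold iterated logarithm where relative entropy has a single one. Relative entropy itself can be kept if the drop is replaced by the whole relative entropy of the earlier iterate to the target, and the best constant is then exactly $k-1$.
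\end{abstract}

\section{Background}
The Gibbs sampler \cite{GG} explores a density $\pi(x_1,\ldots,x_k)$ by redrawing the components in turn, each from its conditional distribution given the others. With two components it is the {\it data augmentation} (DA) algorithm of Tanner and Wong \cite{TW}. Write $p^{(t)}$ for the density after $t$ updates. Two common ways of comparing such densities are total variation and relative entropy,
$$V(p,q)=\int|p-q|,\qquad D(p|q)=\int p\log(p/q).$$

Yu \cite{Yu} gave a short convergence proof for the DA algorithm based on the following inequality (his Lemma 3.3). If $k=2$, $t\geq 1$ and $n\geq 0$, then
\begin{equation}
\label{yu}
D\big(p^{(t)}|p^{(t+n)}\big)\leq D\big(p^{(t)}|\pi\big)-D\big(p^{(t+n)}|\pi\big).
\end{equation}
Thus the iterates cannot move without losing relative entropy, however many steps they are given, and so they form a Cauchy sequence in total variation. Yu remarks that the lemma is specific to two components, and that this makes convergence harder to prove for larger $k$.

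One may ask whether the obstacle lies in the proof or in the inequality. In this note we show that it lies in the inequality, and we find how much either side of (\ref{yu}) must be changed for it to hold with $k$ components.

\section{Main Results}
Let $k\geq 2$. Densities are taken with respect to a product of $\sigma$-finite measures on $\mathcal{X}_1\times\cdots\times\mathcal{X}_k$. Write $x_{-j}$ for all components but the $j$th, $p_{-j}$ for the corresponding marginal of $p$, and $\pi_j(x_j|x_{-j})$ for the conditional of the target. The iterates are defined by
$$P_jp=p_{-j}\,\pi_j,\qquad p^{(t)}=P_t\,p^{(t-1)},\quad t\geq 1,$$
where subscripts of $P$ are read modulo $k$. Put $d_t=D(p^{(t)}|\pi)$. By a {\it sampler} we always mean such a cyclic sequence under the assumptions of \cite{Yu}, namely $\pi>0$ everywhere and $d_0<\infty$.

A {\it generator} is a convex function $\phi:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and has $\phi(1)=0$. Its $f$-divergence \cite{CS} is
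$$D_\phi(p|q)=\int_{q>0}q\,\phi(p/q),\qquad p\ll q.$$
Taking $\phi\geq 0$ loses nothing, since a multiple of $u-1$ may be added to $\phi(u)$. Relative entropy has the generator $u\log u-u+1$. Only absolutely continuous pairs will occur, because $p\ll P_jp$, and $p\ll q$ implies $P_jp\ll P_jq$. Logarithms are natural, and $\log^{(m)}$ is the $m$-fold iterate of $\log$.

\begin{theorem}
\label{main}
For fixed $k\geq 2$ and a generator $\phi$, the following are equivalent.

(a) There is a $C<\infty$ such that every $k$-component sampler satisfies, for all $t,n\geq 1$,
\begin{equation}
\label{goal}
D_\phi\big(p^{(t)}|p^{(t+n)}\big)\leq C\,(d_t-d_{t+n}).
\end{equation}

(b) For some $C<\infty$ and some positive multiple $n$ of $k$, every sampler on $\{0,1\}^k$ satisfies (\ref{goal}) at $t=1$.

(c) We have $\phi(0)<\infty$, $\phi(u)=O((u-1)^2)$ as $u\to 1$, and
$$\phi(u)=O\big(u\log^{(k-1)}u\big)\quad\mbox{as }u\to\infty.$$
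\end{theorem}

The admissible growth is therefore $u\log u$ for two components, as in (\ref{yu}), but $u\log\log u$ for three and $u\log\log\log u$ for four. For relative entropy the consequences are as follows.

\begin{corollary}
\label{fail}
Fix $k\geq 3$.

(i) There is a sequence of samplers on $\{0,1\}^k$ along which $d_1-d_{k+1}\to 0$ and $D(p^{(1)}|p^{(k+1)})\to\infty$.

(ii) Consider all $k$-component samplers on finite spaces whose target gives each state probability at least $1/N$. As $N\to\infty$, the least $C$ for which they satisfy (\ref{goal}) with $D_\phi=D$, for all $t,n\geq 1$, has the exact order
$$\log N\big/\log^{(k-1)}N.$$
\end{corollary}

Instead of weakening the left side of (\ref{yu}), one can discard the negative term on the right.

\begin{theorem}
\label{weak}
Every $k$-component sampler satisfies
$$D\big(p^{(t)}|p^{(t+n)}\big)\leq (k-1)\,D\big(p^{(t)}|\pi\big),\qquad t,n\geq 1.$$
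No smaller constant is valid, even on $\{0,1\}^k$.
\end{theorem}

\begin{corollary}
\label{return}
Let $X^{(n)}$ be the state after $n$ updates of a $k$-component sampler started from $\pi$. For every measurable $A$ and every $n\geq 1$,
$$\Pr\big(X^{(0)}\in A,\ X^{(n)}\in A\big)\geq\pi(A)^{k+1}.$$
The exponent cannot be lowered.
\end{corollary}

The last result concerns the consequence of (\ref{yu}) that yields the Cauchy property in \cite{Yu}.

\begin{theorem}
\label{tv}
Let $c_k$ be the least constant such that every $k$-component sampler satisfies
$$V^2\big(p^{(t)},p^{(t+n)}\big)\leq c_k\,(d_t-d_{t+n}),\qquad t,n\geq 1.$$
Then $k-1\leq c_k\leq 4k$.
\end{theorem}

The point of the upper bounds is that their constants do not depend on $n$. The closest entropy inequality we know besides (\ref{yu}) is the entropy difference lemma of Gao et al.\ (\cite{GJLL}, Lemma 2.1). It treats a channel followed by its adjoint, and so covers a scan followed by its mirror image, but not a cyclic scan of three or more components. For orthogonal projections, Sakai \cite{Sakai} proved the analogue of (\ref{yu}) with a constant quadratic in $k$ (see also \cite{Ginat}). Theorem \ref{main} shows that relative entropy departs from squared distance at this point. Our method also gives the best constant in Sakai's inequality for the cyclic order (Proposition \ref{hilbert}).

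Section III proves Theorem \ref{main}, and Section IV the other results. All the upper bounds rest on one construction (Lemma \ref{nest}).

\section{Proof of Theorem \ref{main}}
We use the data processing inequality $D_\phi(P_jp|P_jq)\leq D_\phi(p|q)$ and the chain rule
\begin{equation}
\label{chain}
D(p|P_jq)=D(P_jp|P_jq)+D(p|P_jp).
\end{equation}
With $q=\pi$ the latter becomes
\begin{equation}
\label{pyth}
D(p|\pi)=D(P_jp|\pi)+D(p|P_jp).
\end{equation}
In particular $D(p^{(t)}|p^{(t+1)})=d_t-d_{t+1}$, as in \cite{Yu}.

The plan is to compare the sampler with a sequence that comes back to where it started. For integers $a<b$, a {\it loop} at $p$ on $[a,b]$ is a sequence of densities $g_a,\ldots,g_b$ such that
$$g_a=g_b=p,\qquad P_ig_i=P_ig_{i-1}\quad(a<i\leq b).$$
Given an $f$-divergence $F$, the {\it cost} of the loop is $\sum_{i=a+1}^bF(g_i|P_ig_i)$. Let $L_F(p;a,b)$ be the infimum of these costs.

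\begin{lemma}
\label{loop}
Suppose that, whenever $P_jp\ll P_jq$,
\begin{equation}
\label{approx}
F(p|P_jq)\leq F(P_jp|P_jq)+K\,F(p|P_jp),
\end{equation}
with a fixed $K>0$. Then for $0\leq a<b$,
$$F\big(p^{(a)}|p^{(b)}\big)\leq K\,L_F\big(p^{(a)};a,b\big).$$
\end{lemma}
\begin{proof}
Take a loop at $p^{(a)}$. Inductively $g_i\ll P_ig_i=P_ig_{i-1}\ll p^{(i)}$. By (\ref{approx}) and data processing,
\begin{align*}
F\big(g_i|p^{(i)}\big)&\leq F\big(P_ig_{i-1}|P_ip^{(i-1)}\big)+KF(g_i|P_ig_i)\\
&\leq F\big(g_{i-1}|p^{(i-1)}\big)+KF(g_i|P_ig_i).
\end{align*}
Iterate this, starting from $F(g_a|p^{(a)})=0$.
\end{proof}

The constant loop has a cost that grows with $b-a$. Cheaper loops are obtained by nesting.

\begin{lemma}
\label{nest}
Write $b-a=sk+r$ with $s\geq 0$ and $1\leq r\leq k$. For any $j$ with $a<j\leq a+r$,
\begin{align*}
L_F(p;a,b)\leq{}&\sum_{i=a+1}^{a+r}F(p|P_ip)\\
&+L_F(P_jp;\,j,\,j+sk-1),
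\end{align*}
where the last term is omitted if $s=0$.
\end{lemma}
\begin{proof}
If $s=0$ use the constant loop. Otherwise let $g_j,\ldots,g_{j+sk-1}$ be any loop at $P_jp$, and put $g_i=p$ for $i<j$ and for $i\geq j+sk$. The loop condition holds at $i=j$ and at $i=j+sk$, because $P_{j+sk}=P_j=P_j^2$. The cost at $i=j$ is zero. The remaining indices outside the inner loop are $a+1,\ldots,j-1$ and $j+sk,\ldots,b$, which agree modulo $k$ with $a+1,\ldots,a+r$.
\end{proof}

Next we define the extremal divergences. The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $m$ or $k$. Let
$$\ell_0(u)=u,\qquad \ell_m(u)=\log\big(1+\ell_{m-1}(u)\big).$$
Each $\ell_m$ is increasing and concave with $\ell_m(0)=0$, hence subadditive, and $\ell_{m+1}(u)\leq\ell_m(u)\leq u$. For $m\geq 1$,
\begin{equation}
\label{ell}
\ell_m(uv)\leq\ell_m(u)+\ell_m(v),\qquad u\,\ell_m'(u)\leq 1.
\end{equation}
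The first inequality is clear for $m=1$, and follows in general on applying $\ell_{m-1}$. The second follows from $\ell_m'=\prod_{i=0}^{m-1}(1+\ell_i)^{-1}$. For $m\geq 1$ set
$$\phi_m(u)=u\{\ell_m(u)-\ell_m(1)\}-\ell_m'(1)(u-1).$$
To check convexity, note that $\psi(u)=u^2/\{(1+u)\ell_1(u)^2\}$ is increasing, being $(\sinh y/y)^2$ when $1+u=e^{2y}$. Hence
$$u^2\ell_m'(u)=\ell_m(u)^2\prod_{i=0}^{m-1}\psi(\ell_i(u))$$
has a positive derivative for $u>0$, and that derivative is $u\phi_m''(u)$. Since $\phi_m(1)=\phi_m'(1)=0$, the function $\phi_m$ is a generator vanishing only at $1$. We abbreviate $D_{\phi_m}$ to $D_m$. Inspecting $\phi_m$ near $1$ and near $\infty$ gives
\begin{align}
\label{size}
\phi_m(u)&\asymp(\sqrt u-1)^2+u\,\ell_m(u)\,1_{\{u\geq 4\}},\\
\label{size2}
u\,\ell_m(u)&\lesssim\phi_m(u)+\min(u,1).
\end{align}
In particular $D_1\asymp D$ and $D_{m+1}\lesssim D_m$.

The following lemma says that $D_m$ retains two features of the identity (\ref{chain}).

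\begin{lemma}
\label{proj}
Let $m\geq 1$. Then $F=D_m$ satisfies (\ref{approx}) with a $K$ depending only on $m$. Moreover, if $P_jp\ll P_jq$, then
\begin{equation}
\label{near}
D_m(p|P_jp)\lesssim D_m(p|P_jq).
\end{equation}
\end{lemma}
\begin{proof}
Drop the subscripts on $P_j$, $\ell_m$ and $\phi_m$. On $\{Pq>0\}$ put $u=Pp/Pq$ and $v=p/Pp$, with $v=1$ where $Pp=0$. Then $p/Pq=uv$, the function $u$ depends only on $x_{-j}$, and $v$ has mean one under $\pi_j(\cdot|x_{-j})$. Points with $u=0$ contribute equally to $D_m(p|Pq)$ and $D_m(Pp|Pq)$, and nothing to $D_m(p|Pp)$, so we assume $u>0$.

A direct calculation gives
\begin{equation}
\label{breg}
\phi(uv)=\phi(u)+u\phi'(u)(v-1)+uR(u,v),
\end{equation}
where
$$R(u,v)=v\{\ell(uv)-\ell(u)\}-u\ell'(u)(v-1).$$
By (\ref{ell}), $R\leq 1$ for $v\leq 1/4$, and $R\leq v\ell(v)$ for $v\geq 4$. For $1/4\leq v\leq 4$ we have $R\leq 4(v-1)^2$, because $R$ and $\partial_vR$ vanish at $v=1$ and
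$$\partial_v^2R=2u\ell'(uv)+u^2v\ell''(uv)\leq 2/v\leq 8.$$
So $R(u,v)\lesssim\phi(v)$ uniformly in $u$, by (\ref{size}). Integrate (\ref{breg}) first against $\pi_j$, which removes the linear term, and then against $q_{-j}$. This proves (\ref{approx}).

For (\ref{near}) we claim that
\begin{equation}
\label{point}
u\phi(v)\lesssim\phi(uv)+(1+v)\phi(u).
\end{equation}
We bound the two terms that (\ref{size}) gives for the left side. The first is
$$h=(\sqrt{uv}-\sqrt u)^2\leq 2(\sqrt{uv}-1)^2+2(\sqrt u-1)^2,$$
so $h\lesssim\phi(uv)+\phi(u)$. The second is present only if $v\geq 4$, and then $uv\leq 4h$. By (\ref{ell}), (\ref{size2}), and the bound $u\ell(1/u)\leq 1\leq 2(\sqrt u-1)^2+2u$,
\begin{align*}
uv\,\ell(v)&\leq uv\,\ell(uv)+uv\,\ell(1/u)\\
&\lesssim\phi(uv)+v\phi(u)+uv.
\end{align*}
This proves (\ref{point}). Integrating it against $Pq$ yields
$$D_m(p|Pp)\lesssim D_m(p|Pq)+2D_m(Pp|Pq),$$
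and the right side is at most $3D_m(p|Pq)$ by data processing.
\end{proof}

We also need a triangle inequality. This is the step at which a logarithm is lost.

\begin{lemma}
\label{tri}
If $m\geq 1$ and $p\ll q\ll r$, then
$$D_{m+1}(p|r)\lesssim D_m(p|q)+D(q|r).$$
\end{lemma}
\begin{proof}
Let $G=q\,\phi_m(p/q)+r\,\phi_1(q/r)$. It suffices to show that $r\,\phi_{m+1}(p/r)\lesssim G$ pointwise. By (\ref{size}),
$$(\sqrt p-\sqrt r)^2\leq 2(\sqrt p-\sqrt q)^2+2(\sqrt q-\sqrt r)^2\lesssim G.$$
It remains to bound $p\,\ell_{m+1}(p/r)$ where $p\geq 4r>0$. There $r\leq p\leq 4(\sqrt p-\sqrt r)^2\lesssim G$. Put $u=p/q$ and $z=\ell_1(q/r)$. Two applications of (\ref{ell}) give
\begin{align*}
\ell_{m+1}(p/r)&\leq\ell_{m+1}(u)+\ell_m(z)\\
&\leq 2\ell_m(u)+\ell_m(z/u)\leq 2\ell_m(u)+z/u.
\end{align*}
Multiplying by $p$ and using (\ref{size2}), we obtain
\begin{align*}
p\,\ell_{m+1}(p/r)&\leq 2p\,\ell_m(p/q)+q\,\ell_1(q/r)\\
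&\lesssim G+p+r\lesssim G.\qedhere
\end{align*}
\end{proof}

Applied at every update, Lemma \ref{tri} would leave us with $n$ nested logarithms. Loops allow us to apply it only within a single sweep.

\begin{proposition}
\label{upper}
For all $t,n\geq 1$,
$$D_{k-1}\big(p^{(t)}|p^{(t+n)}\big)\lesssim d_t-d_{t+n}.$$
\end{proposition}
\begin{proof}
By (\ref{pyth}), Lemma \ref{tri} and induction on $m$,
$$D_m\big(p^{(a)}|p^{(a+m)}\big)\lesssim d_a-d_{a+m}.$$
Let $F=D_{k-1}$. Since $p^{(i)}=P_ip^{(i-1)}$, inequality (\ref{near}) with $m=i-a$ now gives
\begin{equation}
\label{local}
F\big(p^{(a)}|P_ip^{(a)}\big)\lesssim d_a-d_i,\qquad a<i<a+k.
\end{equation}
For $i=a+k$ and $a\geq 1$ the left side is zero, as $P_ap^{(a)}=p^{(a)}$.

Apply Lemma \ref{nest} repeatedly, starting from $p^{(t)}$ on $[t,t+n]$ and always choosing $j=a+1$. The successive loops are based at $p^{(t)},p^{(t+1)},\ldots$, and their intervals shrink inside $[t,t+n]$. Hence
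$$L_F\big(p^{(t)};t,t+n\big)\leq\sum_{\substack{t\leq a<i\leq t+n\\ i-a<k}}F\big(p^{(a)}|P_ip^{(a)}\big).$$
Each one-step drop is contained in at most $k^2$ of the differences $d_a-d_i$ supplied by (\ref{local}). The sum is therefore $\lesssim d_t-d_{t+n}$, and Lemmas \ref{loop} and \ref{proj} finish the proof.
\end{proof}

If $\phi$ satisfies (c), then it is bounded on bounded sets by convexity, so (\ref{size}) shows that it is at most a constant multiple of $\phi_{k-1}$. Thus (c) implies (a). Clearly (a) implies (b).

We turn to the examples. In each of them $P_kp^{(0)}=p^{(0)}$. After a cyclic relabeling of the components, $p^{(0)}$ is then also the first iterate of a sampler, so we may work with $t=0$ in place of $t=1$. The idea of the main example is that each update nearly empties one state. The next update acts on so little mass that it can empty the state exponentially more thoroughly at a bounded price.

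\begin{proposition}
\label{star}
Fix $k\geq 3$ and $n=Sk$ with $S\geq 1$. For all large $U$ and all $\epsilon\in[U^{-1/2},1]$, there is a sampler on $\{0,1\}^k$ with $\min\pi\geq U^{-4}$ and $P_kp^{(0)}=p^{(0)}$ such that, for every generator $\phi$,
\begin{align*}
d_0-d_n&\leq 2S\epsilon\log^{(k-1)}U,\\
D_\phi\big(p^{(0)}|p^{(n)}\big)&\geq\epsilon\,\phi(U/2)/U.
\end{align*}
\end{proposition}
\begin{proof}
Let $M_{k-1}=U$ and $M_{j-1}=\log M_j$ for $2\leq j<k$. Then $\log M_1=\log^{(k-1)}U$, and $M_1\geq 2$ for large $U$. Denote the unit vectors by $e_j$ and the two constant vectors by $\mathbf 0$ and $\mathbf 1$. Assign the weights
$$w(\mathbf 0)=w(\mathbf 1)=1,\qquad w(e_j)=M_j-1\quad(j<k),$$
and call these states {\it heavy}. Give every other state the weight $\eta=U^{-2}$, and let $\pi$ be proportional to $w$. The total weight is at most $U^2$, so $\min\pi\geq U^{-4}$. Since $k\geq 3$, the only adjacent heavy pairs are $\{\mathbf 0,e_j\}$, $j<k$. Let $\bar p^{(0)}$ put mass $\epsilon$ at $\mathbf 0$ and $1-\epsilon$ at $\mathbf 1$, and let $p^{(0)}=P_k\bar p^{(0)}$.

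First consider the iterates $\bar p^{(i)}$ of $\bar p^{(0)}$ when $\eta$ is replaced by zero. Update $k$ then does nothing. Update $j<k$ redistributes the mass of $\{\mathbf 0,e_j\}$ in the proportions $1/M_j$ and $1-1/M_j$, and leaves the other states alone. It lowers
$$H(p)=\sum_x p(x)\log\{p(x)/w(x)\}$$
by the mass of the pair times a relative entropy on two points, the latter being at most $\log M_j$.

For $j=1$ the loss is at most $\epsilon\log M_1$. For $2\leq j<k$, the preceding update has left at most $\epsilon/M_{j-1}$ at $\mathbf 0$, and $e_j$ has gained at most this much in each earlier sweep. The loss is thus at most $(S\epsilon/M_{j-1})\log M_j=S\epsilon$. Consequently
$$H\big(\bar p^{(0)}\big)-H\big(\bar p^{(n)}\big)\leq\epsilon\,(S\log M_1+kS^2).$$
The last effective update has $j=k-1$, so $\bar p^{(n)}(\mathbf 0)\leq\epsilon/U$.

Now restore $\eta$. An update leaves the set of heavy states with probability at most $\eta$, and until it does the two chains can be coupled to agree. Hence $|p^{(i)}(x)-\bar p^{(i)}(x)|\leq(n+1)\eta$ for all $x$ and all $i\leq n$. As $|\log w|\leq 2\log U$, the values of $H$ change by $O(\eta\log U)=o(\epsilon)$. Since $d_0-d_n=H(p^{(0)})-H(p^{(n)})$, the first assertion follows.

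Also $\eta=o(\epsilon/U)$, so for large $U$ we have $p^{(0)}(\mathbf 0)\geq\epsilon/2$ and $\rho=p^{(0)}(\mathbf 0)/p^{(n)}(\mathbf 0)\geq U/2$. The state $\mathbf 0$ contributes $p^{(0)}(\mathbf 0)\phi(\rho)/\rho$ to $D_\phi$. By convexity $\phi(u)/u$ is nondecreasing on $[1,\infty)$, which gives the second assertion.
\end{proof}

It remains to deduce (c) from (b). Let $\pi$ be a product distribution on $\{0,1\}^k$ with first marginal $(\epsilon,1-\epsilon)$. Given $u\geq 0$ and a small $\epsilon$, obtain $p^{(0)}$ by changing that marginal to $(u\epsilon,1-u\epsilon)$. Then $p^{(n)}=\pi$, and (b) gives $\epsilon\phi(u)\leq Cd_0$. Dividing by $\epsilon$ and letting $\epsilon\to 0$, we find
$$\phi(u)\leq C(u\log u-u+1).$$
This proves the first two conditions in (c), and the third when $k=2$. When $k\geq 3$, Proposition \ref{star} with $\epsilon=1$ gives $\phi(U/2)\leq 2SC\,U\log^{(k-1)}U$ for large $U$. Theorem \ref{main} is proved.

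\section{Proofs of the Remaining Results}
So far the loops have followed the sampler. For Theorem \ref{weak} we let them descend greedily instead.

\begin{lemma}
\label{greedy}
Suppose $D(p|\pi)<\infty$ and $a<b$. Then
$$L_D(p;a,b)\leq\kappa\,D(p|\pi),$$
where $\kappa=k-1$ if $P_ap=p$ or if $k$ does not divide $b-a$, and $\kappa=k$ otherwise.
\end{lemma}
\begin{proof}
We argue by induction on $b-a$. In Lemma \ref{nest} choose $j\in\{a+1,\ldots,a+r\}$ to maximize $D(p|P_jp)$. The sum in that lemma has at most $\kappa$ nonzero terms, so it is at most $\kappa D(p|P_jp)$. The inner interval, if present, has length $sk-1$, which is smaller than $b-a$ and not divisible by $k$. By the induction hypothesis and (\ref{pyth}),
\begin{align*}
L_D(p;a,b)&\leq\kappa D(p|P_jp)+(k-1)D(P_jp|\pi)\\
&\leq\kappa D(p|\pi).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak} and Corollary \ref{return}]
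By (\ref{chain}), Lemma \ref{loop} applies to $D$ with $K=1$. As $P_tp^{(t)}=p^{(t)}$ for $t\geq 1$, Lemma \ref{greedy} gives the inequality of the theorem. For the corollary, assume $\pi(A)>0$ and take $p^{(0)}=\pi 1_A/\pi(A)$. Jensen's inequality and the same two lemmas give
$$-\log\int_Ap^{(n)}\leq D\big(p^{(0)}|p^{(n)}\big)\leq-k\log\pi(A).$$
The integral is $\Pr(X^{(n)}\in A\,|\,X^{(0)}\in A)$, so the stated bound follows.

For sharpness, give the unit vectors of $\{0,1\}^m$ weight $M-1$ and all other states weight $1$, and let $M\to\infty$. The state $\mathbf 0$ has probability of order $1/M$. A sweep started at $\mathbf 0$ ends there only if no component changes, which has probability $M^{-m}$. Taking $m=n=k$ and $A=\{\mathbf 0\}$ shows that the exponent $k+1$ is best possible. Next take $m=k-1$ and the point mass at $\mathbf 0$ as the start, and append to both target and start an independent fair coin as component $k$. Then $P_kp^{(0)}=p^{(0)}$, $D(p^{(0)}|p^{(k)})=(k-1)\log M$, and $d_0=\log M+O(1)$.
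\end{proof}

\begin{proof}[Proof of Corollary \ref{fail}]
In Proposition \ref{star} with $S=1$,
$$D\big(p^{(0)}|p^{(k)}\big)\geq\epsilon\{\log(U/2)-1\}/2.$$
The choice $\epsilon=(\log U)^{-1/2}$ proves (i). The choice $\epsilon=1$, $U=N^{1/4}$ proves the lower bound in (ii).

For the upper bound, apply Corollary \ref{return} to single states, relabeling the components so that the scan starts at time $t$. This gives $p^{(t)}\leq N^kp^{(t+n)}$. The ratio $\ell_1/\ell_{k-1}$ is at least one, and it is nondecreasing because $\ell_{k-2}$ is concave and vanishes at $0$. So (\ref{size}) gives
$$\phi_1(u)\lesssim\frac{\ell_1(N^k)}{\ell_{k-1}(N^k)}\,\phi_{k-1}(u),\qquad 0\leq u\leq N^k.$$
The fraction has order $\log N/\log^{(k-1)}N$, and Proposition \ref{upper} applies.
\end{proof}

In a Hilbert space, duality turns Lemma \ref{greedy} into a bound of the same form as (\ref{yu}), with the negative term restored.

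\begin{proposition}
\label{hilbert}
Let $E_1,\ldots,E_k$ be orthogonal projections in a real Hilbert space, indexed modulo $k$, and let $T=E_{t+n}\cdots E_{t+1}$ with $n\geq 1$. If $E_tz=z$, then
$$\|z-Tz\|^2\leq(k-1)\big(\|z\|^2-\|Tz\|^2\big).$$
The constant is best possible.
\end{proposition}
\begin{proof}
We may take $t=0$. The proofs of Lemmas \ref{nest} and \ref{greedy} use only idempotence, periodicity and (\ref{pyth}). They therefore apply to vectors, with $E_j$, squared distance and the origin in place of $P_j$, $D$ and $\pi$. Let $h=z-Tz$. If $k$ divides $n$ then $E_0h=h$. In every case the construction gives $h_0,\ldots,h_n$ with $h_0=h_n=h$ and $E_ih_i=E_ih_{i-1}$, whose cost is
$$\Gamma=\sum_{i=1}^n\big(\|h_i\|^2-\|E_ih_i\|^2\big)\leq(k-1)\|h\|^2.$$
Because $h_0=h_n$, we also have $\Gamma=\sum_i\|h_{i-1}-E_ih_{i-1}\|^2$.

Put $z_0=z$ and $z_i=E_iz_{i-1}$. Then $\langle h_i,z_i\rangle=\langle h_{i-1},z_i\rangle$, and $z_{i-1}-z_i$ is orthogonal to the range of $E_i$. Telescoping and the Cauchy--Schwarz inequality give
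\begin{align*}
\|h\|^2&=\langle h_0,z_0\rangle-\langle h_n,z_n\rangle\\
&=\sum_{i=1}^n\langle h_{i-1}-E_ih_{i-1},\,z_{i-1}-z_i\rangle\\
&\leq\Gamma^{1/2}\big(\|z_0\|^2-\|z_n\|^2\big)^{1/2},
\end{align*}
and the inequality follows.

For sharpness, let $E_j$, $0\leq j<k$, project $\mathbb{R}^k$ onto the hyperplane orthogonal to $w_j=(-\sin j\theta,\cos j\theta,0,\ldots,0)$. Take $z=(1,0,\ldots,0)$ and $n=k-1$. Then $Tz=(\cos\theta)^n(\cos n\theta,\sin n\theta,0,\ldots,0)$, and
\begin{equation}
\label{ratio}
\|z-Tz\|^2\big/\big(\|z\|^2-\|Tz\|^2\big)
\end{equation}
tends to $k-1$ as $\theta\to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tv}]
In $L_2(\pi)$ let $E_j$ be conditional expectation given $x_{-j}$, and let $T$ be as in Proposition \ref{hilbert}. Put $f=(p^{(t)}/\pi)^{1/2}$ and $g=(p^{(t+n)}/\pi)^{1/2}$, so that $E_tf=f$ and $T(f^2)=g^2$. Let $X$ and $Y$ be the states at times $t$ and $t+n$ of the chain started from $\pi$. Then ${\rm E}[h(X)|Y]=Th(Y)$ for integrable $h$.

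Both $f^2(X)$ and $g^2(Y)$ are densities with respect to the law of $(X,Y)$, and conditioning on $Y$ shows that their relative entropy is $d_t-d_{t+n}$. Using $D(p|q)\geq\int(\sqrt p-\sqrt q)^2$, then Proposition \ref{hilbert}, and finally the triangle and Cauchy--Schwarz inequalities, we get
\begin{align*}
d_t-d_{t+n}&\geq{\rm E}\{f(X)-g(Y)\}^2\\
&=\|f\|^2-\|Tf\|^2+\|Tf-g\|^2\\
&\geq\|f-Tf\|^2/(k-1)+\|Tf-g\|^2\\
&\geq\|f-g\|^2/k.
\end{align*}
Since $V(p^{(t)},p^{(t+n)})\leq\|f-g\|\,\|f+g\|\leq 2\|f-g\|$, this proves $c_k\leq 4k$.

For the lower bound, return to the example that makes (\ref{ratio}) close to $k-1$. Keep $w_k=w_0$, and perturb the other $w_j$ slightly so that $w_1,\ldots,w_k$ are linearly independent. Let $p_z$ be the density of $x\in\mathbb{R}^k$ under which $y=\sum_jx_jw_j$ is normal with mean $z$ and identity covariance, and let $\pi=p_0$. Update $j$ redraws the component of $y$ along $w_j$, so $P_jp_z=p_{E_jz}$, where $E_j$ is again the hyperplane projection. We have $D(p_z|\pi)=\|z\|^2/2$. As $z-z'\to 0$, the ratio $V(p_z,p_{z'})/\|z-z'\|$ tends to the mean absolute value of a standard normal variable, whose square exceeds $1/2$. Scaling $z$ to zero shows that $c_k$ is at least (\ref{ratio}), and hence at least $k-1$.
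\end{proof}

\section{Remarks}
Several ingredients have precedents. For relative entropy, Lemma \ref{loop} alternates the chain rule with data processing, as do Yu (\cite{Yu}, Lemmas 3.2 and 3.3) and Gao et al.\ \cite{GJLL}. Sakai's argument \cite{Sakai} also shortens the time interval from its ends. Inequality (\ref{approx}) for $D_m$ is in the spirit of Jayram's approximate chain rule for the Hellinger distance \cite{Jayram}. Caputo et al.\ \cite{CCGP} use three-state and birth--death chains to separate entropy contraction coefficients; Proposition \ref{star} is an example of a similar kind for a different question. The case $k=n=2$ of Corollary \ref{return} follows from an inequality of Chu \cite{Chu} for products of conditional expectations. To our knowledge the iterated logarithms of Theorem \ref{main}, and the constants $k-1$ in Theorem \ref{weak} and Proposition \ref{hilbert} for arbitrary $n$, are new.

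The proofs also explain why two components are special. A loop resting at $p^{(a)}$ is charged for updating $p^{(a)}$ in each of the $k-1$ components other than the one just drawn. When $k=2$ there is only one such update, and the sampler performs it next. When $k\geq 3$ the sampler may first move mass away from the states where a later update would have been expensive. Its drop in relative entropy then records only a logarithm of that expense, and this can happen $k-2$ times in succession.

By Theorem \ref{tv}, Yu's Cauchy argument for convergence in total variation carries over to any number of components, although that convergence is of course known. We have not determined the exact value of $c_k$, or tracked the dependence on $k$ in Proposition \ref{upper}. Lemma \ref{nest} uses the cyclic order, and no claim is made about other scans.

\end{document}
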